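\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Information Region of a Network for Collaborative Learning with Smooth Dimension-Limited Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much a target node can learn from other workers through an arbitrary acyclic network whose links carry fixed numbers of real values. The data are i.i.d.\ on a finite alphabet, the loss is regular, and the sample sizes grow in fixed proportions. For consistent protocols with continuously differentiable messages, we determine exactly which inverse error covariances the target can approach or exceed. They are the matrices whose spectra lie in a polytope, with one inequality for each subspace of the parameter space. Almost every linear network code approaches the whole region, for every such loss and all sample proportions, once the transmitted statistics are adapted by a single change of basis. This gives a formula for the leading term of the least expected population risk (EPR). Cuts describe the region when every worker has max-flow at most one. In general, an explicit max-flow expression gives the least EPR within the factor $1+\frac12+\dots+\frac1D$, where $D$ is the parameter dimension. A randomized algorithm comes within a factor $1+\epsilon$ of the optimum. Its number of real arithmetic operations is polynomial in the network size, $D$, $1/\epsilon$, and the ratio of the total sample size to that of the target.
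\end{abstract}

\section{Introduction}

In distributed learning, workers exchange summaries of their data to obtain a better model than any of them could train alone. Bandwidth limits the length of these summaries. Moreover, most workers in a sensor or peer-to-peer network reach the learner only through other nodes, so their summaries compete for shared links.

Tong, Xu and Huang \cite{TXH} asked which statistics should be sent when each worker may pass $m$ real numbers directly to a target, and performance is measured by the expected population risk (EPR). Related one-hop problems have a long history in estimation. There are locally convergent algorithms \cite{GDV,SGL}, and optimal or near-optimal designs for special noise structures \cite{KPCL,FL}. For white noise, the one-hop information matrices are weighted sums of projections, whose spectra are described by the Horn--Klyachko inequalities \cite{Kly,MRS}.

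Much less is known beyond one hop. Computing a sum is dual to multicasting \cite{RD}. Hence network coding \cite{KM,Ho} delivers the pooled gradient if every worker has max-flow at least the parameter dimension $D$. Below this threshold some information must be lost. Goela and Gastpar \cite{GG} formulated the resulting nonconvex problem for linear codes on acyclic networks, and gave a locally convergent algorithm and cut-set lower bounds. To our knowledge, the optimum for a general network has not been determined even when all workers sample the same distribution.

In this paper, we solve that case for one target in the large-sample regime. The network is any directed acyclic multigraph, which also covers interaction with a fixed schedule. Messages may be arbitrary continuously differentiable functions of the sender's empirical distribution and of what it has received. We summarize a consistent protocol by its normalized inverse error covariance $J$, whose eigenvalues are the effective sample sizes in different directions.

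Our main result, Theorem~\ref{thm:region}, characterizes the attainable spectra of $J$ by linear inequalities indexed by subspaces. It also separates communication from learning. The relays may mix their inputs with coefficients drawn once at random, knowing nothing about the loss, the distribution or the sample sizes. Only the workers' statistics and the target's decoder are adapted to the task, through one $D\times D$ matrix. From this we obtain the least EPR, two-sided bounds in terms of max-flows, and a globally convergent algorithm.

Several of our tools are known. That spectra of this kind fill a convex polytope, already on a generic orbit, is a fact of geometric invariant theory \cite{Ness,BFG}. Lemma~\ref{lem:scale} is a real, one-sided form of a scaling theorem of Franks \cite{Fra}, and its proof borrows an argument from \cite{BCCT}. The analysis of the algorithm uses highest weight vectors as in \cite{BFG}, and the algorithm is related to the mirror descent of \cite{DSW} for unitarily invariant objectives. The step that brings these tools to networks is a converse that holds although messages on different links share noise.

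Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:scalar} treats networks in which each worker can deliver only a scalar. Section~\ref{sec:vector} gives the general solution and the algorithm, and removes the need to know the distribution. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Networks and Protocols}

Let $\cX$ be finite, and let the loss $l(x;\theta)$ be twice continuously differentiable in $\theta\in\R^D$. The distribution $P$ ranges over an open set $\mathcal P$ of strictly positive distributions on $\cX$. We assume throughout that the loss is \emph{regular}: the risk $\E_P\,l(X;\theta)$ has a unique minimizer $\theta^*=\theta^*(P)$, continuous in $P$, and
\[
\Theta=\E_P\nabla^2_\theta l(X;\theta^*)\succ0,\qquad
\Sigma=\operatorname{Cov}_P\nabla_\theta l(X;\theta^*)\succ0 .
\]
Define
\[
\Xi=\Theta^{-1}\Sigma\Theta^{-1},\qquad H=\Xi^{1/2}\Theta\,\Xi^{1/2},\qquad
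g(x)=-\Xi^{-1/2}\Theta^{-1}\nabla_\theta l(x;\theta^*).
\]
The whitened gradient $g(X)$ has mean $0$ and covariance $I$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$ of $H$ are the nonzero eigenvalues of the EPR norm matrix of \cite{TXH}.

The network is a directed acyclic multigraph on the nodes $0,1,\dots,k$. Node $0$ is the target and has no outgoing edge. Each edge carries one real number without noise, so a link of dimension $m$ consists of $m$ parallel edges. Node $i$ holds $n_i=w_in$ samples from $P$, with empirical distribution $\hat P_i$, and all samples are independent. The $w_i$ are fixed nonnegative integers with $w_0>0$, and $n\to\infty$. A node $i\ge1$ is a \emph{worker} if $w_i>0$, and a pure relay otherwise. Sums that involve data omit the pure relays. For a node set $A$, let $\rho(A)$ be the largest number of edge-disjoint paths from $A$ to the target, with $\rho(A)=\infty$ if $0\in A$.

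In a \emph{protocol}, each edge leaving node $i$ carries a $C^1$ function of $\hat P_i$ and of the numbers entering $i$. The output $\hat\theta$ is a $C^1$ function of $\hat P_0$ and of the numbers entering the target. These functions do not depend on $n$. Some regularity is needed, since one real number can encode a whole empirical distribution; differentiability is the convention of Abelson \cite{Abe}. We consider protocols that are \emph{consistent near $P$}: whenever all empirical distributions equal the same $Q$ near $P$, the output is $\theta^*(Q)$.

Our converse remains valid if every message may also depend on $\hat P_0$. It therefore covers interaction with a fixed schedule on a network with cycles. To see this, make one copy of each node per round, and join consecutive copies by enough edges to carry the node's memory.

\subsection{Computation of EPR}

A \emph{code} $z$ consists of a relay coefficient $z_{ee'}\in\R$ for each pair of consecutive edges $e,e'$, and a decoding vector $v_e\in\R^D$ for each edge entering the target. For the other edges, define recursively $v_e=\sum_{e'}z_{ee'}v_{e'}$. Suppose that each edge $e'$ carries
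\[
y_{e'}=\phi_{e'}+\sum_e z_{ee'}y_e ,
\]
where $\phi_{e'}$ is a local statistic of its sender. By weighting its inputs with their decoding vectors, the target obtains $\sum_{e}v_e\phi_e$, summed over all edges.

Let $G_i$ have as columns the vectors $v_e$ of the edges leaving $i$, and put $G_0=I$. Let $V_i$ be the range of $G_i$, and $\Pi_i$ the orthogonal projection onto $V_i$. Define
\[
S(z)=\sum_{i=0}^k w_i\Pi_i\succeq w_0I .
\]
For an invertible $B$, the code $Bz$ has the relay coefficients of $z$ and the decoding vectors $Bv_e$. Its subspaces are $BV_i$.

\begin{proposition}\label{prop:lin}
Every protocol consistent near $P$ has an \emph{information matrix} $J\succ0$ such that
\begin{align*}
n\,\E\big[(\hat\theta-\theta^*)(\hat\theta-\theta^*)^\T\big]&\to\Xi^{1/2}J^{-1}\Xi^{1/2},\\
n\,\E\Big[\sum_xP(x)\big(l(x;\hat\theta)-l(x;\theta^*)\big)\Big]&\to\tfrac12\tr(HJ^{-1}).
\end{align*}
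For every code $z$, some such protocol uses the relay coefficients of $z$ and has $J=S(z)$. In it, the local statistic of worker $i$ is the empirical mean of
\begin{equation}\label{eq:stat}
f_i(x)=w_iG_i^\dagger g(x),
\end{equation}
where $\dagger$ denotes the Moore--Penrose inverse.
\end{proposition}

We call $\frac12\tr(HJ^{-1})$ the EPR of the protocol, and write $R^*=R^*(P)$ for its infimum. Let $\R^D_\downarrow=\{s:s_1\ge\dots\ge s_D\ge0\}$. The \emph{information region} $\Delta$ is the closure of the set of $s\in\R^D_\downarrow$ that lie entrywise below the ordered spectrum of the information matrix of some protocol.

Appendix~B specifies a set of \emph{generic} codes. It depends only on the graph and $D$, and its complement has Lebesgue measure zero.

\section{Scalar Transmission}\label{sec:scalar}

We first consider networks in which every worker has max-flow at most one. The workers may share relays and links in any way. Here cuts give the complete answer.

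\begin{theorem}\label{thm:scalar}
Suppose that $\rho(\{i\})\le1$ for every worker $i$. For $A\subseteq\{1,\dots,k\}$, put $\bar w(A)=\sum_{i\ge1,\,i\notin A}w_i$. Then $\Delta$ consists of the $s\in\R^D_\downarrow$ such that
\begin{equation}\label{eq:cut}
\sum_{j>\rho(A)}(s_j-w_0)_+\le\bar w(A)\qquad\text{for all }A,
\end{equation}
and
\[
R^*=\int_0^\infty\max_A\Big[\sum_{j>\rho(A)}\big(\sqrt{\lambda_j}-tw_0\big)_+-t\,\bar w(A)\Big]\,dt .
\]
\end{theorem}

Geometrically, the nodes of $A$ can together inform the target about only $\rho(A)$ directions. Any gain in the remaining directions must come from samples outside $A$.

The optimal statistics need not be eigenvectors of $H$, contrary to \cite[Theorem~3]{TXH}, which we therefore do not use. Take two workers with one direct edge each, $w_0=w_1=w_2=1$, and $H=\diag(4,1)$. The best choice of eigenvectors has EPR $7/6$. The directions $(\sqrt{5/6},\pm\sqrt{1/6})$ give $S=\diag(8/3,4/3)$ and EPR $9/8$.

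\section{Vector Transmission}\label{sec:vector}

In a general network, subspaces take the place of cuts. Let $F_j$ be the span of the first $j$ standard basis vectors $\be_1,\dots,\be_j$. For a subspace $U\subseteq\R^D$, let $\cI(U)$ be the set of $j$ such that some vector of $U$ has its last nonzero entry in position $j$. This set has $\dim U$ elements. With $s_{D+1}=0$, define
\begin{align}
s[U]&=\sum_{j\in\cI(U)}s_j=\sum_{j=1}^D(s_j-s_{j+1})\dim(U\cap F_j),\label{eq:demand}\\
c_z(U)&=\sum_{i=0}^kw_i\dim(G_i^\T U).\notag
\end{align}
For $s\in\R^D_\downarrow$, the first quantity is a lower bound on the information that $\diag(s)$ places in $U$. The second counts each sample once for every dimension of $U$ that its node can influence.

\begin{theorem}[Information region]\label{thm:region}
Let $z$ be any generic code. For every regular loss, every $P\in\mathcal P$ and all weights $w$,
\begin{equation}\label{eq:region}
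\Delta=\big\{s\in\R^D_\downarrow:\ s[U]\le c_z(U)\text{ for every subspace }U\subseteq\R^D\big\}.
\end{equation}
Moreover, for every $J\succ0$ with spectrum in $\Delta$ and every $\epsilon>0$, some invertible $B$ satisfies $S(Bz)\succeq(1-\epsilon)J$.
\end{theorem}

Only finitely many distinct inequalities occur in \eqref{eq:region}, so $\Delta$ is a convex polytope. It depends only on the graph, $D$ and $w$. Smooth nonlinear messages gain nothing over the empirical means \eqref{eq:stat}, and optimized relays gain nothing over random ones.

The cuts of Section~\ref{sec:scalar} correspond to the subspaces $V_A^\perp\cap F_j$, where $V_A=\sum_{i\in A}V_i$. These no longer suffice. Take $D=3$, unit weights, and two workers with two direct edges each. The vector $(\frac52,\frac52,2)$ satisfies the inequalities of all these subspaces, but $U=V_1^\perp+V_2^\perp$ forces $s_2+s_3\le4$.

\begin{theorem}[Least EPR]\label{thm:epr}
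For every network and every generic code $z$,
\begin{equation}\label{eq:epr}
R^*=\frac12\min_{s\in\Delta}\sum_{j=1}^D\frac{\lambda_j}{s_j}
=\int_0^\infty\max_{U\subseteq\R^D}\Big[\sum_{j\in\cI(U)}\sqrt{\lambda_j}-t\,c_z(U)\Big]\,dt .
\end{equation}
\end{theorem}

The maximizing subspaces are nested as $t$ grows, and they split the eigenvectors of $H$ into groups. Within each group, the optimal effective sample sizes are proportional to $\sqrt{\lambda_j}$.

Since $c_z$ is linear in $w$, Theorem~\ref{thm:region} gives $\Delta(w)+\Delta(w')\subseteq\Delta(w+w')$. The function $(\sum_j\lambda_j/s_j)^{-1}$ is concave and homogeneous, so
\[
1/R^*(w+w')\ \ge\ 1/R^*(w)+1/R^*(w').
\]
Thus two data sets that share the links do at least as well as if each had the network to itself, and their separately optimal estimates were averaged.

The least EPR can also be estimated from max-flows alone. Activate each node $i$, including the target, at an independent exponential time of rate $w_i$. Let $A_t$ be the set of nodes active at time $t$, and put
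\[
\tau_j=\inf\{t:\rho(A_t)\ge j\},\qquad T_j=\E\tau_j,\qquad h_D=1+\tfrac12+\dots+\tfrac1D .
\]

\begin{theorem}[Max-flow bounds]\label{thm:flow}
For every network,
\[
\frac12\sum_{j=1}^D\lambda_jT_j\ \le\ R^*\ \le\ \frac{h_D}{2}\sum_{j=1}^D\lambda_jT_j ,
\]
and neither constant can be improved. If $H=I$, as for maximum likelihood in a well-specified model, the upper bound also holds with $2$ in place of $h_D$.
\end{theorem}

Coding at the relays is essential. Call a protocol an \emph{eigenvector allocation} if each edge is labelled by a vector $u$ of one orthonormal eigenbasis of $H$, and carries a linear combination of the sender's empirical mean of $u^\T g$ and the incoming numbers with the same label.

\begin{proposition}\label{prop:route}
Let $D\ge2$, $H=I$ and $\epsilon>0$. There is a network, with unit weights at the target and at all workers, on which every consistent eigenvector allocation has EPR at least $(D-\epsilon)R^*$.
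\end{proposition}

Algorithm~\ref{alg} finds the statistics without listing the inequalities of $\Delta$. Let $W=\sum_iw_i$, let $L$ be the length of a longest path, and let $d\ge1$ bound the out-degrees.

\begin{algorithm}[t]
\caption{Random Coding and Scaling}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the graph, $w$, $H$, $\epsilon\in(0,1]$, and an iteration count
\STATE Choose orthonormal coordinates in which $H=\diag(\lambda_1,\dots,\lambda_D)$
\STATE Draw all entries of $z$ independently and uniformly from $[-3,3]$, and set $B\gets I$
\FOR{each iteration}
\STATE $S\gets S(Bz)$, \quad $K\gets S^{-1}HS^{-1}/\tr(S^{-1}HS^{-1})$
\STATE Compute the Cholesky factorization $CC^\T=I-\frac\epsilon8K$, and set $B\gets C^{-1}B$
\ENDFOR
\STATE \textbf{return} the statistics \eqref{eq:stat} of the visited code $Bz$ with the least EPR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
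The expected number of iterations before Algorithm~\ref{alg} reaches a code with EPR at most $(1+\epsilon)R^*$ is at most
\[
\frac{16\,D\,W}{\epsilon^2\,w_0}\big(3\ln D+2L\ln(3d)\big).
\]
Each iteration takes a number of real arithmetic operations and square roots polynomial in $D$ and the size of the graph.
\end{theorem}

So far the statistics depend on $P$, as they do in \cite{TXH}. Because the relay coefficients do not, this dependence can be removed without sending any further number.

\begin{proposition}\label{prop:unknown}
Let $\mathcal K\subset\mathcal P$ be compact, $z$ generic and $\epsilon>0$. There are finitely many protocols, all using the relay coefficients of $z$ and consistent near every point of $\mathcal K$, whose average EPR is at most $R^*(P)+\epsilon$ for every $P\in\mathcal K$.
\end{proposition}

Thus a finite random seed, shared in advance by the workers and the target, replaces knowledge of $P$. The converse applies to each value of the seed, so the seed cannot reduce the EPR below $R^*(P)$.

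\section{Conclusion}

For i.i.d.\ data and smooth messages, the large-sample information that a network can bring to one target is described by a polytope of spectra. Random relays and one change of basis approach every point of it. The results concern exact real messages and a fixed network. Finite precision, workers with different distributions, and several simultaneous targets are not treated here.

\section*{Appendix}

We repeatedly use the inequality
\begin{equation}\label{eq:rank}
|\tr N|\le\sqrt{\rank N}\,\|N\|_F
\end{equation}
for square matrices $N$. We also use $\dim(G_i^\T U)=\dim V_i-\dim(V_i\cap U^\perp)$, which shows that $c_z$ depends only on the weighted subspaces $V_i$.

\subsection*{A. Proof of Proposition~\ref{prop:lin}}

By the implicit function theorem, $\theta^*$ is $C^1$, with differential $h\mapsto\Xi^{1/2}\sum_xh(x)g(x)$ at $P$. Choose linear coordinates on the tangent space of the simplex in which $\hat P_i-P$ becomes a vector $\zeta_i$ with covariance $I/n_i$. The empirical mean of $g$ at node $i$ is then $\bar g_i=\Psi\zeta_i$, where $\Psi\Psi^\T=I$.

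Differentiate the protocol at the point where all empirical distributions equal $P$. The partial derivatives $z_{ee'}=\partial y_{e'}/\partial y_e$ of the local maps, and the vectors $v_e=\Xi^{-1/2}\partial\hat\theta/\partial y_e$ for the edges entering the target, form a code. The chain rule gives
\[
\Xi^{-1/2}(\hat\theta-\theta^*)=\sum_iX_i\zeta_i+o\Big(\sum_i\|\zeta_i\|\Big).
\]
For $i\ge1$, the matrix $X_i$ is $G_i$ times the derivative of the messages of node $i$ with respect to $\zeta_i$. Differentiating the consistency condition gives $\sum_iX_i=\Psi$. We may therefore define $J$ by the last of the relations
\begin{equation}\label{eq:lin}
\operatorname{range}X_i\subseteq V_i,\qquad\sum_iX_i=\Psi,\qquad J^{-1}=\sum_i\frac{X_iX_i^\T}{w_i}\succ0 .
\end{equation}
These relations also hold if all messages depend on $\hat P_0$, because $V_0=\R^D$.

The output is Lipschitz in the empirical distributions, and the excess risk is $O(\|\hat\theta-\theta^*\|^2)$ on its compact range. Also, $n\|\zeta_i\|^2$ has bounded second moment. The Taylor remainders thus vanish in expectation, which proves both limits.

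Given a code, let worker $i$ use the local statistic $w_iG_i^\dagger\bar g_i$. The target obtains $\sum_{i\ge1}w_i\Pi_i\bar g_i$. With $S=S(z)$, it outputs
\begin{equation}\label{eq:output}
\hat\theta=\theta^*(\hat P_0)+\Xi^{1/2}S^{-1}\sum_{i\ge1}w_i\Pi_i(\bar g_i-\bar g_0),
\end{equation}
where $\theta^*$ is extended from a neighborhood of $P$ to a $C^1$ function on the simplex. This protocol is consistent near $P$ and has $X_i=w_iS^{-1}\Pi_i\Psi$ for all $i\ge0$. Hence $J=S$. \qed

\subsection*{B. Two Lemmas}

The generic codes are those with the two properties in the next lemma. The second property is a standard consequence of algebraic network coding \cite{KM}.

\begin{lemma}\label{lem:gen}
Every code satisfies $\dim V_A\le\rho(A)$ for all $A$. Almost every code $z$ also satisfies the following.
\begin{enumerate}
\item[(G1)] For every subspace $U\subseteq\R^D$ and every code $z'$, there is a complex subspace $U'\subseteq\mathbb C^D$ such that, for all $i$ and $j$,
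\[
\dim(U'\cap F_j)\ge\dim(U\cap F_j),\qquad \dim G_i(z')^\T U'\le\dim G_i(z)^\T U .
\]
On the left, $F_j$ is complexified and dimensions are complex.
\item[(G2)] $\dim(V_A^\perp\cap F_j)=(j-\rho(A))_+$ for all $A$ and $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $m$, lower bounds on the numbers $\dim(U'\cap F_j)$, and upper bounds on the numbers $\dim G_i(z')^\T U'$. The entries of $G_i$ are polynomials in the code. So these bounds define a Zariski closed set of pairs, each consisting of a complex code $z'$ and an $m$-dimensional subspace $U'$. The Grassmannian is projective, so the projection of this set to the space of codes is Zariski closed. There are finitely many such projections, and each proper one contains only a null set of real codes. Let $z$ avoid the proper ones. The dimensions attached to any $U$ then define a projection that contains $z$, and hence every code. This proves (G1).

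The remaining claims are trivial if $0\in A$. Otherwise, expand the recursion for $v_e$ until it meets a minimum cut between $A$ and the target. This places $V_A$ in the span of $\rho(A)$ vectors. Next let $r=\min(D,\rho(A))$, and take $r$ edge-disjoint paths from $A$ to the target. Put relay coefficients $1$ along them and $0$ elsewhere, and give them the decoding vectors $\be_1,\dots,\be_r$. For this code, an $r\times r$ minor in the first $r$ rows of $[G_i]_{i\in A}$ is nonzero. That minor is then nonzero for almost every code, which gives (G2).
\end{proof}

The second lemma concerns arbitrary weighted subspaces $V_i\subseteq\R^D$, with capacity function $c$ defined as $c_z$ was. Write $S_B=\sum_iw_i\Pi_{BV_i}$. For a positive definite $Q$, let $\det(Q|_V)$ be the determinant of its compression to $V$, equal to $1$ if $V=0$. Let $\mathcal B$ be the set of lower triangular $B$ with positive diagonal and $B^\T B\succeq I$. For $s\in\R^D_\downarrow$, define the potential
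\[
\Phi_s(B)=\sum_iw_i\ln\det(B^\T B|_{V_i})-\sum_js_j\ln B_{jj}^2,\qquad\Phi_s(I)=0 .
\]

\begin{lemma}\label{lem:scale}
(a) Let $B\in\mathcal B$, $0\preceq K\preceq I$ and $0<\eta<1$. Let $CC^\T=I-\eta K$ be the Cholesky factorization. Then $C^{-1}B\in\mathcal B$, and
\begin{equation}\label{eq:step}
\Phi_s(C^{-1}B)-\Phi_s(B)\le\frac{\eta}{1-\eta}\tr\Big[K\big(S_B-(1-\eta)\diag(s)\big)\Big].
\end{equation}
(b) Suppose that $s_D>0$ and that $s[U]\le c(U)$ for every $U$. Then for every $\epsilon\in(0,1)$, some $B\in\mathcal B$ satisfies $S_B\succeq(1-\epsilon)\diag(s)$.
\end{lemma}

\begin{proof}
(a) We have $C^{-\T}C^{-1}=(I-\eta K)^{-1}$, which lies between $I$ and $I+\frac{\eta}{1-\eta}K$. Hence $C^{-1}B\in\mathcal B$. The $i$-th log-determinant increases by
\[
\ln\det\big((I-\eta K)^{-1}|_{BV_i}\big)\le\tfrac{\eta}{1-\eta}\tr(K\Pi_{BV_i}).
\]
The second part of $\Phi_s$ changes by $\sum_js_j\ln C_{jj}^2$. This is at most $-\eta\sum_js_jK_{jj}$, since $C_{jj}^2\le1-\eta K_{jj}$.

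(b) We first show that $\Phi_s$ is bounded below on $\mathcal B$. Suppose that it tends to $-\infty$ along a sequence. Write $Q=B^\T B=\sum_me^{\beta_m}u_mu_m^\T$, with orthonormal $u_m$ and $\beta_1\ge\dots\ge\beta_D\ge\beta_{D+1}=0$. Pass to a subsequence on which $u_m\to\bar u_m$, and let $U_m=\operatorname{span}(\bar u_1,\dots,\bar u_m)$.

Let $E$ have $r$ orthonormal columns, and let $\mathcal T$ be any set of $r$ indices. The Cauchy--Binet formula gives
\[
\ln\det(E^\T Q^{\pm1}E)\ge\pm\sum_{m\in\mathcal T}\beta_m+2\ln\big|\det(u_m^\T E)_{m\in\mathcal T}\big| .
\]
If the limiting rows $\bar u_m^\T E$, $m\in\mathcal T$, are independent, the last term is eventually bounded.

When $E$ spans $V_i$, select independent rows greedily in the order $m=1,\dots,D$. Then $|\mathcal T\cap\{1,\dots,m\}|=\dim(E^\T U_m)$, and summation by parts gives
\[
\sum_iw_i\ln\det(Q|_{V_i})\ge\sum_m(\beta_m-\beta_{m+1})\,c(U_m)-O(1).
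\]
When $E$ spans $F_j$, select greedily in the reverse order. Then $|\mathcal T\cap\{1,\dots,m\}|=\dim(U_m\cap F_j)$. Since $B$ is lower triangular, $\det(Q^{-1}|_{F_j})=\prod_{m\le j}B_{mm}^{-2}$. By \eqref{eq:demand},
\[
-\sum_js_j\ln B_{jj}^2=\sum_j(s_j-s_{j+1})\ln\det(Q^{-1}|_{F_j})\ge-\sum_m(\beta_m-\beta_{m+1})\,s[U_m]-O(1).
\]
Adding the two bounds gives $\Phi_s\ge-O(1)$, a contradiction.

Now let $\eta=\epsilon/2$. If the conclusion fails, every $B\in\mathcal B$ admits a unit vector $u$ with $u^\T S_Bu<(1-2\eta)u^\T\diag(s)u$. With $K=uu^\T$, the step in (a) lowers $\Phi_s$ by at least $\eta^2s_D$. This cannot be repeated indefinitely.
\end{proof}

\subsection*{C. Proof of Theorem~\ref{thm:region}}

\emph{Converse.} Take a protocol, and write $J=O^\T\diag(s)O$ with $O$ orthogonal and $s\in\R^D_\downarrow$. With the matrices of \eqref{eq:lin}, put
\[
Y_i=OJ^{1/2}X_i/\sqrt{w_i},\qquad Y=\sum_i\sqrt{w_i}\,Y_i=OJ^{1/2}\Psi .
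\]
Then $\sum_iY_iY_i^\T=I$ and $YY^\T=\diag(s)$. The range of $Y_i$ lies in $V_i(z')$, where $z'$ is $OJ^{1/2}$ times the code of the protocol.

Given a subspace $U$, let $U'$ be supplied by (G1) for $z'$. Let $\Pi$ be the Hermitian projection onto $U'$, and put $Z=\Pi Y$. Since $\tr(\Pi\,\Pi_{F_j})\ge\dim(U'\cap F_j)$,
\[
\|Z\|_F^2=\tr\big(\Pi\diag(s)\big)=\sum_j(s_j-s_{j+1})\tr(\Pi\,\Pi_{F_j})\ge s[U].
\]
On the other hand, $Z^*Y_i=Y^\T\Pi Y_i$ has rank at most $\dim G_i(z')^\T U'\le q_i$, where $q_i=\dim G_i(z)^\T U$. By \eqref{eq:rank} and the Cauchy--Schwarz inequality,
\[
\|Z\|_F^2=\sum_i\sqrt{w_i}\tr(Z^*Y_i)\le\sum_i\sqrt{w_iq_i}\,\|Z^*Y_i\|_F
\le\sqrt{c_z(U)}\Big(\sum_i\|Z^*Y_i\|_F^2\Big)^{1/2}.
\]
The last sum equals $\|Z\|_F^2$, because $\sum_iY_iY_i^\T=I$. Hence $s[U]\le\|Z\|_F^2\le c_z(U)$. These inequalities persist under decreasing $s$ and taking limits, so they hold on $\Delta$.

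\emph{Achievability.} Let $s$ satisfy the inequalities, with $s_D>0$, and let $J=O^\T\diag(s)O$ for any orthogonal $O$. Lemma~\ref{lem:scale}(b) gives a $B$ such that
\[
S(O^\T Bz)=O^\T S(Bz)O\succeq(1-\epsilon)J .
\]
By Proposition~\ref{prop:lin}, $s\in\Delta$. The right side of \eqref{eq:region} is convex and contains $(w_0,\dots,w_0)$, so its points with $s_D>0$ are dense in it. \qed

\subsection*{D. Proof of Theorem~\ref{thm:epr}}

If $J$ has ordered spectrum $s$, von Neumann's trace inequality gives $\tr(HJ^{-1})\ge\sum_j\lambda_j/s_j$. Equality holds when $J$ and $H$ have a common ordered eigenbasis. With Theorem~\ref{thm:region}, this proves the first equality in \eqref{eq:epr}.

For the second, we may assume $H=\diag(\lambda)$. Put $a_j=\sqrt{\lambda_j}$, $c=c_z$, and $\psi(t)=\max_U(a[U]-tc(U))$. Every $s\in\Delta$ satisfies $\psi(t)\le\sum_j(a_j-ts_j)_+$. Moreover,
\begin{equation}\label{eq:int}
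\int_0^\infty\sum_j(a_j-ts_j)_+\,dt=\frac12\sum_j\frac{\lambda_j}{s_j}.
\end{equation}
Thus $\int\psi\le R^*$. For the reverse inequality we use a filtration of Harder--Narasimhan type \cite{HN}.

\emph{Step 1: a chain of maximizers.} On the lattice of subspaces, $a[\cdot]$ is supermodular by \eqref{eq:demand}, and $c$ is submodular. Also, $c$ is strictly increasing, because $w_0>0$. Let $U$ and $U'$ be maximizers at $t$ and $t'>t$. Testing $U+U'$ at $t$ and $U\cap U'$ at $t'$ gives
\[
\psi(t)+\psi(t')\ge\psi(t)+\psi(t')+(t'-t)\big(c(U')-c(U\cap U')\big).
\]
Hence $U'\subseteq U$.

The function $\psi$ is piecewise linear. Its maximizer is $\R^D$ for small $t$, and $0$ for large $t$. Choosing a maximizer on each piece gives a chain $\R^D=U_0\supsetneq\dots\supsetneq U_p=0$ and breakpoints $0<t_1<\dots<t_p$, such that $U_{b-1}$ and $U_b$ are both maximizers at $t_b$.

Put $I_b=\cI(U_{b-1})\setminus\cI(U_b)$, and set $s_j=a_j/t_b$ for $j\in I_b$. Then $\sum_{j\in I_b}s_j=c(U_{b-1})-c(U_b)$, so $\psi(t)=\sum_j(a_j-ts_j)_+$. By \eqref{eq:int}, it suffices to find, for every $\epsilon>0$, a code with $S\succeq(1-2\epsilon)\diag(s)$. We do not need this $s$ to be ordered.

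\emph{Step 2: splitting into blocks.} For $j\in I_b$, choose a vector of $U_{b-1}$ whose last nonzero entry is in position $j$. These vectors are the columns of an invertible upper triangular matrix $N$. For all $U$, we have $\cI(NU)=\cI(U)$ and $c_{N^\T z}(U)=c_z(NU)$. After replacing $z$ by $N^\T z$, we may thus assume that $U_b$ is the coordinate subspace on $I_{b+1}\cup\dots\cup I_p$.

Let $V_{i,b}$ be the projection of $V_i\cap U_b^\perp$ onto $\R^{I_b}$. Let $\Lambda_\delta$ be diagonal with entries $\delta^{-b}$ on $I_b$. Taking a basis of $V_i$ adapted to the chain $V_i\cap U_b^\perp$ shows that
\[
\Lambda_\delta V_i\to\bigoplus_bV_{i,b}\qquad(\delta\to0).
\]

\emph{Step 3: scaling the blocks.} For $U\subseteq\R^{I_b}$, the set $\cI(U\oplus U_b)$ is the disjoint union of $\cI(U)$ and $\cI(U_b)$. Furthermore,
\[
\dim(\Pi_{V_{i,b}}U)=\dim(V_i\cap U_b^\perp)-\dim(V_i\cap U_b^\perp\cap U^\perp)
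=\dim G_i^\T(U\oplus U_b)-\dim G_i^\T U_b .
\]
Since $U_b$ is a maximizer at $t_b$, comparing it with $U\oplus U_b$ gives
\[
s[U]=a[U]/t_b\le\sum_iw_i\dim(\Pi_{V_{i,b}}U).
\]
The vector $(s_j)_{j\in I_b}$ is positive and nonincreasing. So Lemma~\ref{lem:scale}(b) applies in $\R^{I_b}$ and gives a matrix $B_b$. Put $B=\bigoplus_bB_b$. As $\delta\to0$, the matrix $S(B\Lambda_\delta z)$ converges to a limit that dominates $(1-\epsilon)\diag(s)$. A small $\delta$ gives the required code. \qed

\subsection*{E. Proof of Theorem~\ref{thm:scalar}}

Fix a generic code. Given $U$, let $A=\{i\ge1:G_i^\T U=0\}$. Every worker has $\dim V_i\le1$, so $c_z(U)=w_0\dim U+\bar w(A)$. Since $U\subseteq V_A^\perp$, (G2) gives $\cI(U)\subseteq\{j:j>\rho(A)\}$. Hence, for $s\in\R^D_\downarrow$ and $t>0$,
\[
s[U]-tc_z(U)\le\sum_{j>\rho(A)}(s_j-tw_0)_+-t\bar w(A).
\]
Conversely, given $A$, let $m$ be the number of $j$ with $s_j>tw_0$, and take $U=V_A^\perp\cap F_m$. Then $\cI(U)=\{j:\rho(A)<j\le m\}$ and $c_z(U)\le w_0\dim U+\bar w(A)$, so the reverse inequality holds. Thus the maximum of the left side over $U$ equals the maximum of the right side over $A$. Taking $t=1$ turns \eqref{eq:region} into \eqref{eq:cut}. Taking $s_j=\sqrt{\lambda_j}$ turns \eqref{eq:epr} into the stated formula. \qed

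\subsection*{F. Proof of Theorem~\ref{thm:flow}}

\emph{Lower bound.} Take any code. Let $s$ be the ordered spectrum of its matrix $S$, and let $N_0$ be spanned by the top $m$ eigenvectors. Put $N_t=N_0\cap V_{A_t}^\perp$. By Lemma~\ref{lem:gen}, $\dim N_t\ge(m-\rho(A_t))_+$.

Activating node $i$ replaces $N=N_t$ by $N\cap V_i^\perp$. The matrix $\Pi_N\Pi_i\Pi_N$ is a positive semidefinite contraction whose range lies in $N$ and is orthogonal to $N\cap V_i^\perp$. It is therefore at most $\Pi_N-\Pi_{N\cap V_i^\perp}$, and it vanishes if $i$ is already active. So $\tr(S^{-1}\Pi_{N_t})$ decreases at an expected rate of at least
\[
\tr(S^{-1}\Pi_NS\,\Pi_N)=\|S^{-1/2}\Pi_NS^{1/2}\|_F^2\ge\dim N,
\]
where we used \eqref{eq:rank}. Integrating over time gives
\[
\sum_{j\le m}T_j=\E\int_0^\infty(m-\rho(A_t))_+\,dt\le\tr(S^{-1}\Pi_{N_0})=\sum_{j\le m}\frac1{s_j}.
\]
Summation by parts yields $\sum_j\lambda_jT_j\le\sum_j\lambda_j/s_j\le\tr(HS^{-1})$. By Theorem~\ref{thm:region}, the infimum of the right side over codes is $2R^*$.

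\emph{Upper bound.} Take a generic code and a subspace $U$ with $\cI(U)=\{j_1<j_2<\cdots\}$. At the time $\tau=\tau_{j_m}$, (G2) shows that the $m$-dimensional space $U\cap F_{j_m}$ meets $V_{A_\tau}^\perp$ only in $0$. Thus
\[
m\le\sum_{i\in A_\tau}\dim(G_i^\T U).
\]
Node $i$ is activated at rate $w_i$ and $\tau$ is a stopping time, so $\Pr(i\in A_\tau)\le w_i\E\tau$. Hence $m\le T_{j_m}c_z(U)$. Summing $1/T_{j_m}\le c_z(U)/m$ over $m$ shows that the ordered vector $s_j=1/(h_DT_j)$ satisfies \eqref{eq:region}. Theorem~\ref{thm:epr} now gives the upper bound.

If $H=I$, use instead the inequality
\[
(D-\rho(A_t))_+=\dim V_{A_t}^\perp\ge\dim U-\sum_{i\in A_t}\dim(G_i^\T U),
\]
valid for every $U$. Since $\Pr(i\in A_t)\le tw_i$, the integrand in \eqref{eq:epr} is at most $\E(D-\rho(A_t))_+$. Thus $R^*\le\sum_jT_j$.

\emph{Sharpness.} The lower bound is an equality when $k=0$. For the upper bound, take $k$ workers with one direct edge each, unit weights, and $\lambda_j=j^{-2}$. As $k\to\infty$, we have $T_j\le(1+o(1))j/k$, so $\sum_j\lambda_jT_j\le(1+o(1))h_D/k$. The choice $U=\R^D$ gives $\sum_js_j\le k+D$. By the Cauchy--Schwarz inequality, $2R^*\ge h_D^2/(k+D)$. \qed

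\subsection*{G. Proof of Proposition~\ref{prop:route}}

We iterate the combination network, a standard example of the advantage of coding in multicast \cite{JSC}. The target is the hub of level $0$. Each hub of level less than $L$ receives one edge from each of its own $D^2$ relays. Each $D$-subset of these relays has a child hub, which sends one edge to each relay in the subset. The hubs of level $L$ are the workers. Their number is $k'=b^L$, where $b=\binom{D^2}{D}$. Every worker has max-flow $D$, so a generic code has $S=(k'+1)I$. Thus $2R^*\le D/(k'+1)$.

Consider an allocation with labels $u_1,\dots,u_D$. Among the $D^2$ edges entering a hub, some $D$ have the same label. Each worker behind the corresponding child can reach the target with at most one label. Hence at most $(1-1/b)^Lk'$ workers can do so with more than one. Let $m_j$ count the target and the workers that have a path to it labelled $u_j$ throughout. Then
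\[
\sum_jm_j\le D+k'+D(1-1/b)^Lk' .
\]
In \eqref{eq:lin}, the vectors $X_i\Psi^\T u_j$ sum to $u_j$, and at most $m_j$ of them are nonzero. The vectors $\Psi^\T u_j$ are orthonormal, so
\[
\tr J^{-1}\ge\sum_{i,j}\|X_i\Psi^\T u_j\|^2\ge\sum_j\frac1{m_j}\ge\frac{D^2}{D+k'+D(1-1/b)^Lk'} .
\]
The ratio of this bound to $D/(k'+1)$ tends to $D$ as $L\to\infty$. \qed

\subsection*{H. Proof of Theorem~\ref{thm:alg}}

Let $\eta=\epsilon/8$. Let $r_i=\min(D,\rho(\{i\}))$, and put $M=\sum_iw_ir_i\le DW$. We construct a positive vector $\sigma\in\R^D_\downarrow$, independent of the random code, such that
\begin{equation}\label{eq:goal}
f_\sigma:=\sum_j\frac{\lambda_j}{\sigma_j}\le\frac{2R^*}{1-\eta},\qquad
\E\Gamma\le M\big(3\ln D+2L\ln(3d)\big),\quad\text{where }\Gamma=-\inf_{\mathcal B}\Phi_\sigma .
\end{equation}

\emph{Step 1: \eqref{eq:goal} suffices.} At an iterate, write $f=\tr(HS^{-1})$ and $\kappa=\tr(HS^{-2})\le f/w_0$. Then $\tr(KS)=f/\kappa$. By the Cauchy--Schwarz inequality,
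\[
f^2\le f_\sigma\tr\big(S^{-1}HS^{-1}\diag(\sigma)\big)=f_\sigma\,\kappa\tr\big(K\diag(\sigma)\big).
\]
If $f>2(1+\epsilon)R^*$, then $(1-\eta)f/f_\sigma\ge(1-\eta)^2(1+8\eta)\ge1+4\eta$. By \eqref{eq:step}, the potential $\Phi_\sigma$ then drops by at least $4\eta^2w_0=\epsilon^2w_0/16$. So at most $16\Gamma/(\epsilon^2w_0)$ iterations precede the first success.

\emph{Step 2: choice of $\sigma$.} For each $i$, fix $r_i$ columns of $G_i$ that are independent for almost every code. Let $\omega_i(z)\in(\R^D)^{\otimes r_i}$ be their wedge product, taken as the signed sum of their tensor products in all orders. Put
\[
\xi(z)=\bigotimes_i\omega_i(z)^{\otimes w_i}\in(\R^D)^{\otimes M}.
\]
Its entries are integer polynomials in $z$. If $\xi(z)\ne0$ and $B$ is invertible, then $\xi(Bz)$ is a nonzero multiple of $B^{\otimes M}\xi(z)$, and
\begin{equation}\label{eq:norm}
\|B^{\otimes M}\xi(z)\|^2=\|\xi(z)\|^2\prod_i\det(B^\T B|_{V_i})^{w_i}.
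\end{equation}
By Theorem~\ref{thm:region} and a rotation, there is a code $z^\circ$ with $\xi(z^\circ)\ne0$ and $S(z^\circ)=\diag(s)$, where $s$ is ordered and $\sum_j\lambda_j/s_j<2R^*/(1-\eta)$. Let $y$ be the unit vector along $\xi(z^\circ)^{\otimes q}$.

We use the following standard consequences of Schur--Weyl duality \cite{GW}. The space $(\R^D)^{\otimes qM}$ is an orthogonal sum of subspaces $\mathcal H_\nu$, indexed by the partitions $\nu$ of $qM$ into at most $D$ parts. Each $\mathcal H_\nu$ is spanned by the images of
\[
\chi_\nu=\bigotimes_j(\be_1\wedge\dots\wedge\be_j)^{\otimes(\nu_j-\nu_{j+1})}
\]
under $GL_D(\R)$ and permutations of the tensor factors. Let $E_{ab}$ be the sum of the actions of $\be_a\be_b^\T$ on the individual factors. On $\mathcal H_\nu$, the operator $\sum_{a,b}E_{ab}^\T E_{ab}$ is the scalar $\sum_j\nu_j(\nu_j+D+1-2j)$. The largest eigenvalue of $\sum_js_jE_{jj}$ on $\mathcal H_\nu$ is $\langle s,\nu\rangle$.

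Let $p_\nu$ be the squared norm of the component of $y$ in $\mathcal H_\nu$. As $y$ is a tensor power,
\[
\langle y,E_{ab}y\rangle=qS_{ab}(z^\circ),\qquad\|E_{ab}y\|^2=q^2S_{ab}(z^\circ)^2+O(q).
\]
It follows that $\sum_\nu p_\nu\|\nu\|^2=q^2\|s\|^2+O(q)$ and $\sum_\nu p_\nu\langle s,\nu\rangle\ge q\|s\|^2$. Therefore
\[
\sum_\nu p_\nu\|\nu/q-s\|^2=O(1/q).
\]
For large $q$, we can thus fix $\nu$ with $p_\nu>0$ such that $\sigma=\nu/q$ is positive and satisfies the first part of \eqref{eq:goal}. This is the usual link between spectra and highest weights \cite{Ness}.

\emph{Step 3: the bound on $\Gamma$.} Since $p_\nu>0$, there is a permutation $\pi$ for which the integer polynomial
\[
\varphi(z)=\langle\pi\chi_\nu,\xi(z)^{\otimes q}\rangle
\]
is nonzero at $Nz^\circ$ for some invertible $N$. For lower triangular $B$, the action of $B^\T$ multiplies $\pi\chi_\nu$ by $\prod_jB_{jj}^{\nu_j}$. Hence, for $B\in\mathcal B$,
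\[
|\varphi(z)|\prod_jB_{jj}^{\nu_j}\le\|\chi_\nu\|\,\|B^{\otimes M}\xi(z)\|^q .
\]
Using $\|\chi_\nu\|^2=\prod_j(j!)^{\nu_j-\nu_{j+1}}\le D^{qM}$ and \eqref{eq:norm}, we obtain almost surely
\[
\Gamma\le M\ln D+\ln\|\xi(z)\|^2-\tfrac2q\ln|\varphi(z)| .
\]
Every column of every $G_i$ has norm at most $\sqrt D(3d)^L$. Hadamard's inequality and $r_i!\le D^{r_i}$ then give $\ln\|\xi(z)\|^2\le M(2\ln D+2L\ln(3d))$.

It remains to show that $\E\ln|\varphi(z)|\ge0$. If $u$ is uniform on $[-3,3]$ and $\alpha\in\mathbb C$, then $\E\ln|u-\alpha|\ge\E\ln|u|=\ln3-1>0$. Factor $\varphi$ as a polynomial in one variable. By this inequality, replacing $\varphi$ by its leading coefficient in that variable cannot increase $\E\ln|\varphi|$. Repeating this for all variables leaves a nonzero integer, whose absolute value has nonnegative logarithm. This proves \eqref{eq:goal}.

Each iteration needs only orthogonalization, matrix products, inversion and a Cholesky factorization, which gives the stated cost. \qed

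\subsection*{I. Proof of Proposition~\ref{prop:unknown}}

Extend $\theta^*$ from a neighborhood of $\mathcal K$ to a $C^1$ function on the simplex. For each $Q\in\mathcal K$, choose a code $Bz$ whose protocol \eqref{eq:output}, designed for $Q$, has EPR at most $R^*(Q)+\epsilon/3$ at $Q$. Its output has the form
\[
\theta^*(\hat P_0)+\sum_{i\ge1}M_i^Q(\hat P_i-\hat P_0).
\]
The matrices $M_i^Q$ are bounded uniformly in $Q$, because $S\succeq w_0I$. The EPR of such a rule is jointly continuous in its matrices and in the true distribution. On $\mathcal K$, it is therefore at most a constant $C_0$ for all matrices within this bound. Also, $R^*$ is continuous by \eqref{eq:epr}. So there is $\delta>0$ such that the design for $Q$ has EPR at most $R^*(P)+\epsilon/2$ at $P$, whenever $P,Q\in\mathcal K$ lie in a common cube of side $\delta$. Cubes are taken in the first $|\cX|-1$ coordinates.

Consider the $q$ tilings by such cubes that arise from shifting one grid by $m\delta/q$ in every coordinate, for $m=0,\dots,q-1$. For each tiling we build one protocol. In each cube $c$ that meets $\mathcal K$, pick $Q_c\in\mathcal K$. Pick also smooth functions $\alpha_c,\beta_c$ with values in $[0,1]$ and supports in the interior of $c$. We require $\alpha_c=1$ near the support of $\beta_c$, and $\beta_c=1$ at all points of $c$ at distance at least $\delta/(3q)$ from its boundary.

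Worker $i$ uses the sum over $c$ of $\alpha_c(\hat P_i)$ times its statistic in the design for $Q_c$. The target adds to $\theta^*(\hat P_0)$ the sum over $c$ of $\beta_c(\hat P_0)$ times the correction that this design computes from the received numbers. All designs have the same relay coefficients. So when all empirical distributions are close enough to a point of $\mathcal K$, the output is
\[
\theta^*(\hat P_0)+\sum_c\beta_c(\hat P_0)\sum_{i\ge1}M_i^{Q_c}(\hat P_i-\hat P_0).
\]
This protocol is consistent near every $P\in\mathcal K$, and its EPR is at most $C_0$. Its EPR is at most $R^*(P)+\epsilon/2$ unless $P$ is within $\delta/(3q)$ of a cube boundary. In each coordinate, that happens for at most one shift. The average EPR is therefore at most $R^*(P)+\epsilon/2+C_0|\cX|/q$, and a large $q$ completes the proof. \qed

\end{document}
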